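\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ball}{\mathbb{B}_2}
\newcommand{\sphere}{\mathbb{S}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Cen}{\mathcal{C}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title{The Separation Capacity of Random Neural Networks:\\ One Lemma, Applied Twice}
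\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dirksen, Genzel, Jacques, and Stollenwerk proved that two random ReLU-layers make two bounded classes at positive distance linearly separable, with widths and margin governed by the mutual complexity of the classes. We give a short proof of their theorem. It rests on one elementary lemma, which says that a random layer separates a union of sets from a given set once each member of the union is linearly separated from it. The lemma is applied once to each layer, and the only other inputs are textbook comparison and concentration inequalities. The dimension reduction, spherical cap estimates, kernel computation, and product process bounds of the original argument are not needed. The proof also gives narrower layers and a larger margin: the dependence on the class distance $\delta$ improves from $\delta^{-8}$ to $\delta^{-1}$ in the first width, and from $\delta^{-8}\log(1/\delta)$ to $\delta^{-4}$ in the exponent of the second.

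\medskip
\noindent\textbf{Keywords:} random ReLU networks, linear separability, random hyperplanes, mutual complexity, Gaussian mean width
\end{abstract}

\section{Introduction}\label{sec:intro}

A neural network (NN) with random weights is a cheap feature map: the hidden layers are drawn once, and only a linear classifier on top of them is trained. For this to classify without error, the random layers have to untangle the classes. \citet{dgjs22} studied the following geometric form of this requirement.

\begin{problem}\label{prob}
Let $\X^-,\X^+\subset\R^d$ be non-empty, bounded, and \emph{$\delta$-separated}, meaning that $\norm{x-y}\ge\delta>0$ for all $x\in\X^-$ and $y\in\X^+$. How large must a random NN $F$ be so that $F(\X^-)$ and $F(\X^+)$ are linearly separable with high probability, and what margin results?
\end{problem}

Two sets are \emph{linearly separable with margin $\mu$} if some function $z\mapsto\ip uz+\tau$ with $\norm u=1$ is at most $-\mu$ on one of them and at least $\mu$ on the other. The networks in question are built from the following layers.

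\begin{definition}\label{def:layer}
A \emph{random ReLU-layer} $\Psi\colon\R^k\to\R^m$ with maximal bias $\beta$ is a map
\[
\Psi(z)=\sqrt{2/m}\,\relu(Gz+b),
\]
where $G\in\R^{m\times k}$ is a standard Gaussian matrix, $b$ is independent of $G$ and uniform on $[-\beta,\beta]^m$, and $\relu(s)=\max\{s,0\}$ acts entrywise. Its \emph{neurons} are the $m$ independent affine functions $z\mapsto[Gz+b]_i$.
\end{definition}

Throughout, $\Phi\colon\R^d\to\R^n$ and $\hat\Phi\colon\R^n\to\R^{\hat n}$ are independent random ReLU-layers with maximal biases $\lambda$ and $\hat\lambda$, the network is $F=\hat\Phi\circ\Phi$, and $\eta\in(0,1)$.

The main theorem of \citet{dgjs22}, restated as Theorem~\ref{thm:dgjs} below, answers Problem~\ref{prob} for this network. The purpose of this article is to prove it in a simpler way. We begin with a special case of what the new proof yields.

\subsection{A First Example: Finite Sets}

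\begin{theorem}[Finite sets]\label{thm:finite}
There is an absolute constant $C>0$ with the following property. Let $\X^-,\X^+$ be $\delta$-separated subsets of the unit ball with $N^-$ and $N^+$ points. Put $\alpha=\sqrt{2\log N^+}+\lambda$ and $\theta=\exp(C\alpha^2\lambda^2\delta^{-4})$. If $\lambda\gtrsim1$ and
\[
n\gtrsim\tfrac\lambda\delta\log(2N^-N^+/\eta),\qquad
\hat\lambda\gtrsim\big(\tfrac\lambda\delta\big)^2\alpha,\qquad
\hat n\gtrsim\tfrac{\hat\lambda}{\alpha}\,\theta\log(N^-/\eta),
\]
then with probability at least $1-\eta$ the sets $F(\X^-)$ and $F(\X^+)$ lie in $\hat\lambda\ball^{\hat n}$ and are linearly separable with margin $\alpha^2/(\hat\lambda\theta)$.
\end{theorem}

In the general result, Theorem~\ref{thm:main}, the points are replaced by the pieces $\X_l^-$ and $\X_j^+$ of a covering of the two classes.

\subsection{Proof Strategy}

We keep the two-stage plan of \citet{dgjs22}, which goes back to a deterministic construction of \citet{abb15}. The first layer separates each piece $\X_l^-$ from all of $\X^+$, and the second separates the whole classes. Two observations remove most of the work from this plan.

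\paragraph{Both stages follow from one elementary lemma.}
Suppose that a direction $u$ separates two sets $\A$ and $\B$. A Gaussian vector also separates them if its component along $u$ is large and its other components behave typically. The first event concerns one normal variable, the second is handled by Markov's inequality, and the two are independent. Hence a definite fraction of all neurons is inactive on $\B$ and active on $\A$. The sum of the outputs of all neurons inactive on $\B$ therefore separates $\A$ from $\B$. Since this sum does not depend on $\A$, it works for many sets $\A$ at once. This is Lemma~\ref{lem:key}. We apply it to single points in the first layer, and to $\A=\Phi(\X_l^-)$ and $\B=\Phi(\X^+)$ in the second.

\paragraph{The first layer need not preserve distances.}
To pass from points to pieces, the original proof establishes a two-sided distance preservation theorem. This requires computing the kernel of a ReLU-layer and applying a bound of \citet{men16} for product processes. However, it is enough that $\Phi$ be Lipschitz on each class. This follows from a hypothesis that the theorem already contains, which \citet[Lem.~28]{dgjs22} use only to control mean widths.

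\subsection{Related Literature}

\paragraph{Separation by random networks.}
Besides the overall plan, we take three ideas from \citet{dgjs22}: summing the neurons that are inactive on one set (their Lemma~24), counting useful neurons with a Chernoff bound, and controlling mean widths after the first layer by Gaussian comparison (their Lemma~28). None of their results is assumed. We do not reprove their distance preservation theorem, which is of independent interest.

We know of no other proof of their main theorem, and the later results that we know do not contain it. \citet{gms22} show that one random layer suffices for separation, but their margin decays exponentially in the number of pieces. \citet{ly26} treat finite unions of possibly unbounded convex sets by means of Chebyshev polynomials and Hermite features. They also bound the expansion of the first layer through difference cones, and their second width is exponential in the number of negative pieces. \citet{dfg24} obtain much smaller networks by adapting the second layer to the data.

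\paragraph{Random separating hyperplanes.}
To bound the probability that a random hyperplane separates two sets, \citet[Thm.~6]{dgjs22} project the sets to a lower dimension, show that a strengthened form of separability survives, and estimate spherical caps. Pairs of points receive a separate argument (their Theorem~18). Lemma~\ref{lem:key} takes over the role of both results. The device behind it, conditioning on a large component along a known separator, is not new. It was used for finite point sets by \citet[Lem.~3.1]{kllsw11}, and for a point and a polytope by \citet[Sec.~4]{bkk23}. We combine it with the mean width and a random offset. For two Euclidean balls, exact formulas are given by \citet{sch25}.

\subsection{Overview and Notation}\label{sec:notation}

Section~\ref{sec:main} states the original theorem and our sharper version. Section~\ref{sec:lemma} proves the lemma, Section~\ref{sec:proof} proves the sharper version, and Section~\ref{sec:special} reads off the other two theorems.

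We write $\norm\cdot$ for the Euclidean norm, $\ball^k$ and $\sphere^{k-1}$ for the closed unit ball and the unit sphere of $\R^k$, and $\cone(\T)=\{sz: s\ge0,\ z\in\T\}$. A hypothesis $A\gtrsim B$ means $A\ge KB$ for a sufficiently large absolute constant $K$.

Two sets $\A,\B$ have \emph{gap} $\gamma>0$ if some $u$ with $\norm u\le1$ satisfies $\ip u{a-z}\ge\gamma$ for all $a\in\A$ and $z\in\B$. This relation is symmetric, $u$ may be taken to be a unit vector, and sets with gap $\gamma$ are linearly separable with margin $\gamma/2$.

The \emph{mean width} of a bounded set $\T$ is $w(\T)=\E\sup_{z\in\T}\ip gz$, where $g$ is a standard Gaussian vector; we put $w(\emptyset)=0$. It is translation invariant and additive under Minkowski sums, and $w(\{a,z\})\le\norm{a-z}$. For $a\in\A$ and $z\in\B$, the inclusion $\A\cup\B\subset(\A-a)+(\B-z)+\{a,z\}$ thus gives
\begin{equation}\label{eq:union}
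w(\A\cup\B)\le w(\A)+w(\B)+\norm{a-z}.
\end{equation}
We use the following standard facts; see \citet{blm13} and \citet{ver18}.
\begin{enumerate}
\item[(F1)] \emph{Chernoff and Hoeffding.} If $S$ is the average of $m$ independent $[0,1]$-valued variables with mean $p$, then $\Prob(S<p/2)\le e^{-mp/8}$ and $\Prob(S>p+\frac14)\le e^{-m/8}$.
\item[(F2)] \emph{Sudakov--Fernique.} If a map $f$ between Euclidean spaces is $L$-Lipschitz on $\T$, then $w(f(\T))\le L\,w(\T)$.
\item[(F3)] \emph{Chevet--Gordon.} Let $G\in\R^{m\times k}$ be standard Gaussian, and let $\T\subset\rho\ball^k$ satisfy $w(\T)\le\rho\sqrt m$. Then $\sup_{z\in\T}\sqrt{2/m}\,\norm{Gz}$ has mean at most $3\rho$, and it exceeds $5\rho$ with probability at most $e^{-m/2}$.\footnote{To check the constants, compare $\ip{Gz}{y}$ with $\ip gz+\rho\ip{\tilde g}y$ on $\T\times\sphere^{m-1}$, where $g,\tilde g$ are independent standard Gaussian vectors. The increments of the first process have variance $\norm{z-z'}^2+\ip z{z'}\norm{y-y'}^2$, so Sudakov--Fernique gives $\E\sup_{\T}\norm{Gz}\le w(\T)+\rho\sqrt m\le2\rho\sqrt m$. The supremum is $\rho$-Lipschitz in $G$, so it exceeds its mean by $\rho\sqrt m$ with probability at most $e^{-m/2}$.}
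\end{enumerate}
Fact (F3) applies to ReLU-layers because $\relu$ is $1$-Lipschitz, so that
\begin{equation}\label{eq:lip}
\norm{\Psi(z)-\Psi(z')}\le\sqrt{2/m}\,\norm{G(z-z')}.
\end{equation}

\section{Mutual Complexity and the Main Result}\label{sec:main}

The following notion combines Definitions~8 and~9 of \citet{dgjs22}. It describes coverings whose balls may be large where the classes are far apart.

\begin{definition}[Mutual complexity]\label{def:complexity}
The sets $\X^+,\X^-\subset\R^d$ have \emph{$(R,\delta,\Lambda)$-mutual complexity} $(N^+,N^-,w^+,w^-)$ if there are $\delta$-separated sets of centers $\Cen^\pm=\{c_1^\pm,\dots,c_{N^\pm}^\pm\}\subset R\ball^d$ and radii
\[
0\le r_i^\pm\le\Lambda^{-1}\dist^2(c_i^\pm,\Cen^\mp)
\]
such that the \emph{pieces} $\X_i^\pm=\X^\pm\cap(c_i^\pm+r_i^\pm\ball^d)$ cover $\X^\pm$ and satisfy $w(\X_i^\pm)\le w^\pm$.
\end{definition}

We abbreviate
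\[
\alpha=w^-+w(\X^+)+\lambda,\qquad \T^\pm=\cone(\X^\pm-\X^\pm)\cap\sphere^{d-1}.
\]
In this notation, the theorem to be proved reads as follows.

\begin{theorem}[{\citealp[Thm.~10]{dgjs22}}]\label{thm:dgjs}
There are absolute constants $c,C,C'>0$ with the following property. Let $R\ge1$, $\lambda\ge e\delta$, and $\lambda\gtrsim R\sqrt{\log(\lambda/\delta)}$. Let $\X^-,\X^+\subset R\ball^d$ be $\delta$-separated with $(R,\delta,C'\lambda)$-mutual complexity $(N^+,N^-,w^+,w^-)$. Put $\theta_0=\exp(C\alpha^2\lambda^6\delta^{-8}\log(\lambda/\delta))$ and assume
\begin{gather*}
n\gtrsim w^2(\T^-)+w^2(\T^+),\qquad
n\gtrsim\big(\tfrac\lambda\delta\big)^8\big(\lambda^{-2}(w^-+w^+)^2+\log(2N^-N^+/\eta)\big),\\
\hat\lambda\gtrsim\big(\tfrac\lambda\delta\big)^4\alpha,\qquad
\hat n\gtrsim\tfrac{\hat\lambda}\alpha\,\theta_0\log(N^-/\eta).
\end{gather*}
Then with probability at least $1-\eta$ the sets $F(\X^-)$ and $F(\X^+)$ lie in $\hat\lambda\ball^{\hat n}$ and are linearly separable with margin $c\alpha^2/(\hat\lambda\theta_0)$.
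\end{theorem}

Our argument gives the following stronger statement directly.

\begin{theorem}[Main result]\label{thm:main}
There are absolute constants $C,C'>0$ with the following property. Let $\lambda\ge30R$, and let $\X^-,\X^+\subset R\ball^d$ be $\delta$-separated with $(R,\delta,C'\lambda)$-mutual complexity $(N^+,N^-,w^+,w^-)$. Put $\theta=\exp(C\alpha^2\lambda^2\delta^{-4})$ and assume
\begin{gather}
n\ge w^2(\T^-)+w^2(\T^+),\qquad n\gtrsim\tfrac\lambda\delta\log(2N^-N^+/\eta),\label{eq:first}\\
\hat\lambda\gtrsim\big(\tfrac\lambda\delta\big)^2\alpha,\qquad
\hat n\gtrsim\tfrac{\hat\lambda}\alpha\,\theta\log(N^-/\eta).\label{eq:second}
\end{gather}
Then with probability at least $1-\eta$ the sets $F(\X^-)$ and $F(\X^+)$ lie in $\hat\lambda\ball^{\hat n}$ and are linearly separable with margin $\alpha^2/(\hat\lambda\theta)$.
\end{theorem}

\section{Separation by a Random Layer}\label{sec:lemma}

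Let $\Psi\colon\R^k\to\R^m$ be a random ReLU-layer with maximal bias $\beta$. For $\B\subset\R^k$, let $v_\B\in\R^m$ have $i$-th entry $1/\sqrt m$ if the $i$-th coordinate of $\Psi$ vanishes on $\B$, and $0$ otherwise. Then
\begin{equation}\label{eq:mask}
\norm{v_\B}\le1\qquad\text{and}\qquad\ip{v_\B}{\Psi(z)}=0\quad\text{for all }z\in\B.
\end{equation}

\begin{lemma}\label{lem:key}
Let $\A,\B\subset\rho\ball^k$ be non-empty sets with gap $\gamma$. Let $t\ge\max\{\gamma,w(\A\cup\B)\}$ and $\beta\ge20\rho t/\gamma$, and put $p=(t/\beta)\exp(-28t^2/\gamma^2)$. Then with probability at least $1-e^{-mp/8}$,
\[
\ip{v_\B}{\Psi(a)}\ge tp/2\qquad\text{for all }a\in\A.
\]
\end{lemma}

\begin{proof}
Call a neuron $h=\ip g\cdot+\tau$ \emph{good} if $h\le0$ on $\B$ and $h\ge t$ on $\A$. Each good neuron contributes at least $t/m$ to $\ip{v_\B}{\Psi(a)}$, and no contribution is negative. By (F1), it suffices to show that a neuron is good with probability at least $p$.

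Let $u$ be a unit vector with $\ip u{a-z}\ge\gamma$ for all $a\in\A$ and $z\in\B$. Write $g=\xi u+g'$, where $\xi=\ip gu$ is standard normal and independent of $g'$. Fix $z_0\in\B$ and consider the three events
\[
\sup_{z,z'\in\A\cup\B}\ip{g'}{z-z'}\le4t,\qquad
|\ip{g'}{z_0}|\le2\rho,\qquad
\frac{6t}\gamma\le\xi\le\frac{7t}\gamma.
\]
The supremum is non-negative. Since $g'=\E[g\mid g']$, Jensen's inequality bounds its mean by $2w(\A\cup\B)\le2t$. By the inequalities of Markov and Chebyshev, the first two events hold together with probability at least $1-\frac12-\frac14=\frac14$. The third is independent of them. Its interval has length at least $1$, so its probability is at least $(2\pi)^{-1/2}e^{-49t^2/(2\gamma^2)}$.

Suppose that all three events occur. Using $\gamma\le t$ and $\gamma\le2\rho$ in the second line, we get
\begin{alignat*}{2}
\ip g{a-z}&\ge6t-4t=2t&\qquad&\text{for }a\in\A,\ z\in\B,\\
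|\ip gz|&\le7\rho t/\gamma+2\rho+4t\le17\rho t/\gamma&&\text{for }z\in\A\cup\B.
\end{alignat*}
Let $M=\sup_{z\in\B}\ip gz$. By the first line, $h$ is good whenever $\tau\in[-M-t,-M]$. By the second, $|M|+t\le19\rho t/\gamma\le\beta$, so $\tau$ falls in this interval with probability $t/(2\beta)$. Hence $h$ is good with probability at least
\[
\frac{t}{8\sqrt{2\pi}\,\beta}\,e^{-49t^2/(2\gamma^2)}\ge p,
\]
where we used $8\sqrt{2\pi}\le e^{7/2}$ and $t\ge\gamma$.
\end{proof}

\section{Proof of the Main Result (Theorem~\ref{thm:main})}\label{sec:proof}

Set $\kappa=e^{-28}/4$, $C'=80/\kappa$, and $C=700/\kappa^2$. Note that $\delta\le2R\le\lambda$.

Ignoring empty pieces, choose points $x_l\in\X_l^-$ and $y_j\in\X_j^+$, and put $\delta_{lj}=\norm{x_l-y_j}\ge\delta$. For a pair $(l,j)$, let $D=\norm{c_l^--c_j^+}\le2R$. Both $r_l^-$ and $r_j^+$ are at most $D^2/(C'\lambda)\le D/4$. Hence $\delta_{lj}\ge D/2$, and
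\begin{equation}\label{eq:diam}
\diam(\X_l^-),\ \diam(\X_j^+)\le\frac{2D^2}{C'\lambda}\le\frac{\kappa\,\delta_{lj}^2}{10\lambda}.
\end{equation}

\paragraph{The first layer.}
For each pair $(l,j)$, apply Lemma~\ref{lem:key} to $\Phi$ with $\A=\{y_j\}$, $\B=\{x_l\}$, $\rho=R$, and $t=\gamma=\delta_{lj}$, so that $p=4\kappa\delta_{lj}/\lambda$. Together with \eqref{eq:mask}, this shows that the vector $v_l=v_{\{x_l\}}$, which does not depend on $j$, satisfies
\begin{equation}\label{eq:points}
\ip{v_l}{\Phi(y_j)-\Phi(x_l)}\ge2\kappa\,\delta_{lj}^2/\lambda.
\end{equation}
Next, apply (F3) to $\T^-$ and $\T^+$ with $\rho=1$, and to one fixed pair $\{x_l,y_j\}$ with $\rho=R$. By \eqref{eq:lip}, the map $\Phi$ is then $5$-Lipschitz on each class, and it sends one point of each class to within $5R$ of $\Phi(0)$. Since $\norm{\Phi(0)}\le\sqrt2\lambda$, it follows that $\norm\Phi\le\sqrt2\lambda+5R+10R\le2\lambda$ on both classes. By \eqref{eq:first}, the probability that any of these statements fails is at most
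\[
N^-N^+e^{-\kappa n\delta/(2\lambda)}+3e^{-n/2}\le\eta/2.
\]

From now on, fix a realization of $\Phi$ for which they all hold. For $x\in\X_l^-$ and $y\in\X_j^+$, the Lipschitz bound, \eqref{eq:diam}, and \eqref{eq:points} give
\[
\ip{v_l}{\Phi(y)-\Phi(x)}\ge\frac{2\kappa\,\delta_{lj}^2}\lambda-2\cdot5\cdot\frac{\kappa\,\delta_{lj}^2}{10\lambda}\ge\frac{\kappa\delta^2}\lambda.
\]
Thus, for every $l$, the sets $\A_l=\Phi(\X_l^-)$ and $\B=\Phi(\X^+)$ lie in $2\lambda\ball^n$ and have gap $\gamma=\kappa\delta^2/\lambda$.

\paragraph{The second layer.}
Put $t=5\alpha$, so that $\gamma\le\lambda\le t$. By \eqref{eq:union} and (F2),
\[
w(\A_l\cup\B)\le5w^-+5w(\X^+)+4\lambda\le t,
\]
and \eqref{eq:second} ensures that $\hat\lambda\ge1400\lambda t/\gamma\ge1400t$. We may therefore apply Lemma~\ref{lem:key} to $\hat\Phi$ and each pair $(\A_l,\B)$, with $\rho=2\lambda$ and $p=t/(\hat\lambda\theta)$. The vector $v_\B$ does not depend on $l$. So, except with probability $N^-e^{-\hat np/8}$,
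\[
\ip{v_\B}{F(x)}\ge tp/2\quad\text{for all }x\in\X^-,\qquad
\ip{v_\B}{F(y)}=0\quad\text{for all }y\in\X^+.
\]
This is linear separation with margin $tp/4\ge\alpha^2/(\hat\lambda\theta)$.

\paragraph{The norm of the output.}
The quantity $\norm{\hat\Phi(0)}^2/(2\hat\lambda^2)$ is an average of $\hat n$ independent $[0,1]$-valued variables with mean $\frac16$. By (F1), it is at most $\frac5{12}$ except with probability $e^{-\hat n/8}$. Apply (F3) to each $\A_l\cup\B$ with $\rho=t$. By \eqref{eq:lip}, we have $\norm{F-\hat\Phi(0)}\le5t$ on both classes except with probability $N^-e^{-\hat n/2}$. On these events,
\[
\norm{F(x)}\le\sqrt{5/6}\,\hat\lambda+5t\le\hat\lambda\qquad\text{for all }x\in\X^-\cup\X^+.
\]

The failure probabilities for $\hat\Phi$ add up to at most $3N^-e^{-\hat np/8}$. This is at most $\eta/2$, and the theorem follows, provided that
\begin{equation}\label{eq:enough}
\hat np\ge8\log(6N^-/\eta).
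\end{equation}
Hypothesis \eqref{eq:second} says that $\hat np\gtrsim\log(N^-/\eta)$. It implies \eqref{eq:enough} whenever $N^-\ge2$ or $\eta\le0.99$.

\paragraph{A degenerate case.}
For completeness, suppose that $N^-=1$, that the required success probability $\varepsilon=1-\eta$ is below $0.01$, and that \eqref{eq:enough} fails. Since $\log(1/\eta)\ge\varepsilon$, we then have $12\varepsilon\le\hat np\le15$. The event for $\Phi$ has probability at least $\frac12$, so it suffices that $\hat\Phi$ succeed with probability $2\varepsilon$. One good neuron will do.

The good neurons found in the proof of Lemma~\ref{lem:key} are at most $34\cdot2\lambda t/\gamma\le\hat\lambda/20$ on $\A_1\cup\B$. We can thus choose an event $\mathsf G_i$, depending only on neuron $i$ and of probability exactly $12\varepsilon/\hat n\le p$, on which this neuron is good and obeys this bound. Let $\mathsf H_i$ be the event that no $\mathsf G_k$ with $k\ne i$ occurs and that $F$, with its $i$-th coordinate deleted, has norm at most $0.9\hat\lambda$ on both classes. By (F3), $\E\sup_{\X^-\cup\X^+}\norm F\le\hat\lambda/\sqrt3+3t\le0.6\hat\lambda$, so Markov's inequality gives $\Prob(\mathsf H_i)\ge\frac13-12\varepsilon\ge\frac16$. As $\mathsf G_i$ and $\mathsf H_i$ are independent, the disjoint events $\mathsf G_i\cap\mathsf H_i$ have total probability at least $2\varepsilon$. On each of them, $\norm F\le0.9\hat\lambda+\sqrt2\hat\lambda/20\le\hat\lambda$ on both classes. Moreover, since $p\le e^{-28}$, the $i$-th coordinate alone gives the gap $t\sqrt{2/\hat n}\ge t\sqrt{2p/15}\ge tp/2$. \qed

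\section{Proofs of the Special Cases}\label{sec:special}

\subsection{Proof of Theorem~\ref{thm:dgjs}}

Take $c=1$ and $C,C'$ as in Theorem~\ref{thm:main}. Since $\lambda/\delta\ge e$, we have $\log(\lambda/\delta)\ge1$, and hence $\lambda\ge30R$ and $\theta\le\theta_0$. The assumptions on $n$, $\hat\lambda$, and $\hat n$ therefore imply \eqref{eq:first} and \eqref{eq:second}. Theorem~\ref{thm:main} gives the claim, with margin $\alpha^2/(\hat\lambda\theta)\ge\alpha^2/(\hat\lambda\theta_0)$. \qed

\subsection{Proof of Theorem~\ref{thm:finite}}

Use every point as a center with radius $0$. The pieces have mean width $0$, so any $w^\pm\ge0$ is admissible. A set of $N$ points in the unit ball has mean width at most $\sqrt{2\log N}$. We may thus take $w^-=\sqrt{2\log N^+}-w(\X^+)$, which gives the stated value of $\alpha$. Also $w^2(\T^\pm)\le4\log N^\pm$, because $\T^\pm$ has at most $(N^\pm)^2$ points. Theorem~\ref{thm:main} now applies with $R=1$. \qed

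\begin{thebibliography}{99}

\bibitem[An et~al.(2015)]{abb15}
S.~An, F.~Boussaid, and M.~Bennamoun.
How can deep rectifier networks achieve linear separability and preserve distances?
In \emph{Proceedings of the 32nd International Conference on Machine Learning}, 2015.

\bibitem[Bhattacharyya et~al.(2023)]{bkk23}
C.~Bhattacharyya, R.~Kannan, and A.~Kumar.
Random separating hyperplane theorem and learning polytopes.
arXiv:2307.11371, 2023.

\bibitem[Boucheron et~al.(2013)]{blm13}
S.~Boucheron, G.~Lugosi, and P.~Massart.
\emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}.
Oxford University Press, 2013.

\bibitem[Dirksen et~al.(2022)]{dgjs22}
S.~Dirksen, M.~Genzel, L.~Jacques, and A.~Stollenwerk.
The separation capacity of random neural networks.
\emph{Journal of Machine Learning Research}, 23(309):1--47, 2022. arXiv:2108.00207.

\bibitem[Dirksen et~al.(2024)]{dfg24}
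S.~Dirksen, P.~Finke, and M.~Genzel.
Memorization with neural nets: Going beyond the worst case.
\emph{Journal of Machine Learning Research}, 25, 2024. arXiv:2310.00327.

\bibitem[Ghosal et~al.(2022)]{gms22}
P.~Ghosal, S.~Mahankali, and Y.~Sun.
Randomly initialized one-layer neural networks make data linearly separable.
arXiv:2205.11716, 2022.

\bibitem[Karnin et~al.(2011)]{kllsw11}
Z.~Karnin, E.~Liberty, S.~Lovett, R.~Schwartz, and O.~Weinstein.
On the furthest hyperplane problem and maximal margin clustering.
arXiv:1107.1358, 2011.

\bibitem[Liu and Yang(2026)]{ly26}
Y.~Liu and J.~Yang.
Two-layer random ReLU networks can separate disjoint classes.
arXiv:2611.04211, 2026.

\bibitem[Mendelson(2016)]{men16}
S.~Mendelson.
Upper bounds on product and multiplier empirical processes.
\emph{Stochastic Processes and their Applications}, 126(12):3652--3680, 2016.

\bibitem[Schavemaker(2025)]{sch25}
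O.~Schavemaker.
Separating balls with partly random hyperplanes with a view to partly random neural networks.
arXiv:2505.10470, 2025.

\bibitem[Vershynin(2018)]{ver18}
R.~Vershynin.
\emph{High-Dimensional Probability: An Introduction with Applications in Data Science}.
Cambridge University Press, 2018.

\end{thebibliography}

\end{document}
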